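# Optimal Jump Rates for Equivariant Averaging with Sublinearly Many Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a network over input-dependent frames makes it equivariant. On $n$ labeled vectors spanning $\mathbb R^d$, preserving continuity takes linearly many frames (Frick and Kenschaft, 2026). We determine how close to continuous a smaller budget can come. Fix $d\ge2$, consider $\mathrm{SO}(d)$ or $\mathrm O(d)$, and measure jumps against test functions with $s\ge1$ bounded derivatives. With at most $k$ frames per input, the least worst-case jump is $\Theta(k^{-s/\lfloor d/2\rfloor})$, provided $k$ is at most a small constant multiple of $n$. The constants do not depend on $n$. The exponent involves the rank of the group instead of its dimension. In three dimensions, Lipschitz jumps therefore decay as $1/k$, whereas spreading frames evenly over all rotations guarantees only $k^{-1/3}$. For polynomial backbones of degree at most $t$, exact continuity takes $\Theta(\min\{n,t^{\lfloor d/2\rfloor}\})$ frames. The lower bounds use a Borsuk–Ulam theorem for tori. The upper bounds use a continuous equivariant choice of boundedly many weighted torus cosets. They control the size of jumps but not the steepness of the prediction. For $\mathrm{SO}(2)$ and $\mathrm{SO}(3)$ we give explicit constants.

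## 1 Introduction

An ordinary network, the *backbone*, becomes equivariant when it is evaluated in several orthonormal frames that move with the input and the results are averaged (Puny et al., 2022). Each frame costs one backbone call. With suitable weights, the average also preserves continuity (Pozdnyakov and Ceriotti, 2023; Dym et al., 2024). Frick and Kenschaft (2026) showed that this requires $\Theta(n)$ frames on $n$ labeled vectors in fixed dimension.

Practical rules often use fewer. In the 24-particle experiment of that paper, averaging over the eight highest-weight frames recovers most of the accuracy gain of the full average, although continuity requires at least eleven. Such a rule must jump somewhere, but the lower bound does not say by how much. Along a single path, a large jump can be split into many small ones. One might hope to do this everywhere and make the discontinuity negligible.

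We show that this is impossible and find the optimal rate. Let $r=\lfloor d/2\rfloor$. If $k$ is at most a small multiple of $n$, depending on $d$, every equivariant averaging rule with $k$ frames makes some 1-Lipschitz backbone jump by order $k^{-1/r}$. A matching rule exists for every $n$. With $s$ bounded derivatives, the rate is $k^{-s/r}$ (Theorem 1).

The exponent is better than the obvious construction suggests. The usual way to forget an arbitrary choice of frame is to spread $k$ frames evenly over the group. This guarantees Lipschitz jumps of order $k^{-1/D}$, where $D=d(d-1)/2$. In three dimensions it takes order $\varepsilon^{-3}$ frames to guarantee jumps below $\varepsilon$ in this way. Our rule needs order $\varepsilon^{-1}$, for any number of particles.

The same saving gives exact continuity for backbones of bounded degree. For polynomials of degree at most $t$, the optimal number of frames is of order $\min\{n,t^r\}$ (Theorem 2). Linear growth in $n$ thus stops near $n=t^r$.

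The three-dimensional construction resembles principal-axis frames. Principal axes are completely ambiguous when the covariance matrix is a multiple of the identity. We replace the covariance by a continuous equivariant symmetric matrix that is never such a multiple. One axis is then always determined, and the frames need only be spread around it. In higher dimensions, a bounded number of $r$-dimensional tori play the same role. The lower bound shows that the spreading along a torus cannot be avoided.

## 2 Setting and main results

Let $n>d\ge2$, let $G$ be $\mathrm{SO}(d)$ or $\mathrm O(d)$, and put $r=\lfloor d/2\rfloor$. Write $\mathcal M_{d,n}$ for the real $d\times n$ matrices of rank $d$, and $\mathrm{St}_{d,n}$ for those with orthonormal rows. Let $\mathcal P(Z)$ be the probability measures on a compact space $Z$, with the weak topology, and $\mathcal P_{\le k}(Z)$ those supported on at most $k$ points.

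A *$k$-frame rule* is a map $\mu\colon\mathcal M_{d,n}\to\mathcal P_{\le k}(G)$ with $\mu_{RA}=R_*\mu_A$ for all $R\in G$. No continuity is assumed, and the rule does not depend on the backbone. A scalar backbone $f$ gives the prediction

$$F(A)=\int_G f(g^\top A)\,d\mu_A(g). \tag{1}$$

Give $G$ the bi-invariant Riemannian metric defined by $\frac12\operatorname{tr}(X^\top Y)$. On $\mathrm{SO}(2)$ and $\mathrm{SO}(3)$, distance from the identity is the rotation angle. For an integer $s\ge1$, let $\|\varphi\|_s$ be the supremum of $|X_1\cdots X_j\varphi|$ over $0\le j\le s$ and unit left-invariant vector fields $X_i$. Set

$$d_s(\lambda,\lambda')=\sup\Big\{\Big|\int\varphi\,d(\lambda-\lambda')\Big|:\varphi\in C^s(G),\ \|\varphi\|_s\le1\Big\}.$$

For connected $G$, taking all 1-Lipschitz $\varphi$ instead gives the Wasserstein distance $W_1$. These metrics are convex and invariant under left translation. By Arzelà–Ascoli, they induce the weak topology.

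The *jump* of a rule is

$$\operatorname{jump}_s(\mu)=\sup_A\ \inf_{\Omega\ni A\text{ open}}\ \operatorname{diam}_{d_s}\{\mu_B:B\in\Omega\}.$$

It vanishes exactly when $\mu$ is continuous. Let $J_s(k,n)$ be its infimum over $k$-frame rules, and define $J_W(k,n)$ in the same way from $W_1$. Proposition 4 relates these quantities to jumps of $F$.

**Theorem 1 (The rank determines the jump).** *There are $\kappa>0$, depending only on $d$, and $c,C>0$, depending only on $d$ and $s$, such that*

$$J_s(k,n)\le Ck^{-s/r}\quad\text{for all }k\ge1,\qquad J_s(k,n)\ge ck^{-s/r}\quad\text{for }1\le k\le\kappa(n-d).$$

Frick and Kenschaft (2026, Theorem 1) construct a continuous rule with $d(n-d)+1$ frames. Theorem 1 therefore gives the order of $J_s$ until $k$ is within a constant factor of the point where $J_s$ becomes zero.

**Theorem 2 (Polynomial backbones).** *For $t\ge1$, let $k(t,n)$ be the least $k$ for which some $k$-frame rule makes (1) continuous for every polynomial $f$ of degree at most $t$. Then*

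$$k(t,n)=\Theta(\min\{n,t^r\}),$$

*with constants depending only on $d$.*

**Theorem 3 (Two and three dimensions).**

1. *For $\mathrm{SO}(2)$ and $1\le k\le n-1$,*
$$\frac12\Big(\frac1k-\frac1{n-1}\Big)\le J_W(k,n)\le4\pi\Big(\frac1k-\frac1{n-1}\Big).$$
*For each fixed $k$, $J_W(k,n)\to\pi/k$ as $n\to\infty$.*

2. *For $\mathrm{SO}(3)$ and $2k<n-2$,*
$$J_W(k,n)\ge\frac12\Big(\frac1{2k}-\frac1{n-2}\Big).$$
*For each fixed $k$, $\liminf_{n\to\infty}J_W(k,n)\ge\pi/k$. If $4$ divides $k$, then $J_W(k,n)\le2\pi/k$ for every $n$.*

The displayed lower bounds are positive for exactly the budgets that the lower bounds of Frick and Kenschaft exclude for these two groups. Section 5 proves the lower bounds in Theorems 1 and 2, Section 6 proves their upper bounds, and Section 7 treats Theorem 3.

## 3 Related work

**Continuous weighted frames.** Dym et al. (2024) ruled out continuous canonicalization for rotations and constructed continuous weighted frames. The closest work is Frick and Kenschaft (2026), who place the least size of such a frame on $\mathcal M_{d,n}$ between $1+\lfloor(n-d)/2\rfloor$ and $d(n-d)+1$. They measure jumps of trained networks experimentally. We know of no earlier rate for the jumps forced by a budget of $k$ frames.

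**Quantifying discontinuity.** Our jump is the modulus of discontinuity of Dubins and Schwarz (1981). Adams et al. (2023, 2025) and Lim and Mémoli (2025) bound this modulus using finite group actions and Vietoris–Rips complexes. Replacing a discontinuous map by a nearby continuous family of measures, as in Lemma 5, comes from this literature.

**Quadrature.** Testing a quadrature rule on a function that vanishes at its nodes is a classical lower-bound method (see Novak, 1988), as is counting the rank of a moment matrix. In our problem the measure to be integrated is not prescribed. It may be any continuous equivariant family, and topology determines how simple that family can be.

**Transformation groups.** Equivariant sphere maps of degree zero were used by Conner and Montgomery (1962) and Hsiang and Hsiang (1967) to build actions without fixed points. Lemma 9 is a version of their construction, and the descent to stabilizers follows the strategy of Oliver (1976). We apply these ideas to weighted frames and include the proofs. Knudsen and Weinberger (2026) obtain related support bounds for finite groups in terms of Sylow subgroups.

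## 4 Jumps, predictions, and approximation

Whitening, $A\mapsto(AA^\top)^{-1/2}A$, is a continuous equivariant retraction onto $\mathrm{St}_{d,n}$. Neither restricting a rule to $\mathrm{St}_{d,n}$ nor composing with whitening increases its jump. We may therefore work on $\mathrm{St}_{d,n}$.

Let $\mathcal F_s$ be the $C^s$ scalar backbones on $\mathbb R^{d\times n}$ whose derivatives of orders $0,\dots,s$ have norm at most one. Write $\operatorname{osc}_AF$ for the infimum of $\operatorname{diam}F(\Omega)$ over neighborhoods $\Omega$ of $A$.

**Proposition 4 (From rules to predictions).** *The following hold for every $k$-frame rule $\mu$, with constants depending only on $d$ and $s$.*

1. *If $f\in\mathcal F_s$ and $\|A\|_{\mathrm{op}}\le1$, then $\operatorname{osc}_AF\le C\operatorname{jump}_s(\mu)$.*
2. *If the restriction of $\mu$ to $\mathrm{St}_{d,n}$ has jump greater than $\delta$, then $\operatorname{osc}_UF\ge c\delta$ for some $f\in\mathcal F_s$ and $U\in\mathrm{St}_{d,n}$.*
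3. *The prediction is continuous for all polynomial backbones of degree at most $t$ if and only if $A\mapsto\int\varphi\,d\mu_A$ is continuous for all polynomials $\varphi$ of degree at most $t$ in the entries of $g$.*

The proof is in Appendix A.1. The next lemma turns the study of jumps into an approximation problem.

**Lemma 5 (Jumps and continuous families).** *Measure distances and jumps by $d_s$, or by $W_1$ when $G$ is connected.*

1. *If $\mu$ has jump less than $\delta$, there is a continuous equivariant $\nu\colon\mathrm{St}_{d,n}\to\mathcal P(G)$ with $\nu_U$ within $\delta$ of $\mu_U$ for every $U$.*
2. *If $\nu\colon\mathrm{St}_{d,n}\to\mathcal P(G)$ is continuous and equivariant, and every $\nu_U$ is within $\varepsilon$ of $\mathcal P_{\le k}(G)$, then some $k$-frame rule has jump at most $2\varepsilon$.*

*Proof.* (1) Cover $\mathrm{St}_{d,n}$ by finitely many open sets on which $\mu$ has diameter less than $\delta$. Choose a point $U_i$ in each and a subordinate partition of unity $w_i$. The family $\lambda_U=\sum_iw_i(U)\mu_{U_i}$ is continuous and, by convexity, within $\delta$ of $\mu_U$. Put

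$$\nu_U=\int_G(R^{-1})_*\lambda_{RU}\,dR.$$

This family is continuous and equivariant. Each integrand is within $\delta$ of $(R^{-1})_*\mu_{RU}=\mu_U$, and hence so is $\nu_U$.

(2) Choose an approximation at one point of each orbit and extend it equivariantly, which is possible because the action is free. The triangle inequality and continuity of $\nu$ bound the jump by $2\varepsilon$. □

## 5 How large must the jumps be?

Let $T\subset G$ be the torus that rotates the $r$ coordinate planes $(1,2),\dots,(2r-1,2r)$. Write its elements as tuples $\tau=(\tau_1,\dots,\tau_r)$ of unit complex numbers. A trigonometric polynomial has *degree below $q$* if it is a combination of characters $\tau^\alpha$ with $|\alpha_j|<q$ for every $j$. Integrals over $T$ use Haar probability measure.

### 5.1 Equidistribution along a torus

The first lemma is a standard Borsuk–Ulam statement. It will supply an input at which many Fourier coefficients vanish.

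**Lemma 6.** *Let $\chi_1,\dots,\chi_N$ be nontrivial characters of $T$. Let $\Psi\colon\mathrm{St}_{d,n}\to\mathbb C^N$ be continuous, with $\Psi_j(\tau U)=\chi_j(\tau)\Psi_j(U)$. If $2N\le n-d$, then $\Psi$ has a zero. For $d=2$, it suffices that $N\le n-2$.*

*Proof.* The map $\Psi$ is a section of a sum of $N$ complex line bundles over $\mathrm{St}_{d,n}/T$. The Euler class of this sum is pulled back from a product of $N$ nonzero linear forms in the polynomial ring $H^*(BT;\mathbb Q)$. The Stiefel manifold is $(n-d-1)$-connected, so this pullback is injective through degree $n-d$. If $2N\le n-d$, the Euler class is therefore nonzero and every section vanishes somewhere.

For $d=2$, the base is the oriented Grassmannian. The class is a nonzero multiple of $e^N$, where $e$ is the tautological Euler class, and $e^{n-2}\ne0$ rationally (Frick and Kenschaft, 2026, Lemma 12). □

**Lemma 7 (A test function).** *For finite $Z\subset T$ and an integer $q\ge1$, there is a trigonometric polynomial $\psi$ of degree below $q$ with*

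$$0\le\psi\le1,\qquad\psi|_Z=0,\qquad\int_T\psi\ge1-|Z|/q^r.$$

*Its partial derivatives of order $j\ge1$ in the angles are bounded by $(q-1)^j/2$.*

*Proof.* Consider the unit vectors $v(\tau)=q^{-r/2}(\tau^\alpha)_{\alpha\in\{0,\dots,q-1\}^r}$. Let $\Pi$ project orthogonally onto the complement of the span of $v(Z)$, and set $\psi=\|\Pi v\|^2$. Orthogonality of characters gives $\int_T\psi=\operatorname{tr}(\Pi)/q^r$. Bernstein's inequality applied to $\psi-\frac12$ bounds the derivatives. □

*Proof of the lower bound in Theorem 1.* The projection $G\to T\backslash G$ is a smooth principal $T$-bundle. Fix a cover of $G$ by $T$-invariant open sets $\Omega_1,\dots,\Omega_b$ with smooth maps $\theta_i\colon\Omega_i\to T$ satisfying $\theta_i(\tau g)=\tau\theta_i(g)$. Fix a smooth $T$-invariant partition of unity $w_i$ with $\operatorname{supp}w_i\subset\Omega_i$. These choices depend only on $G$. Lift functions from $T$ to $G$ by

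$$L\psi=\sum_{i=1}^bw_i\cdot(\psi\circ\theta_i).$$

Then $L1=1$, and $(L\chi)(\tau g)=\chi(\tau)(L\chi)(g)$ for each character $\chi$.

Let $\mu$ be a $k$-frame rule with jump less than $\delta$, and take $\nu$ from Lemma 5. Put $q=\lceil(2bk)^{1/r}\rceil$ and $\kappa=1/(4^{r+1}b)$. There are fewer than $(2q)^r\le2\cdot4^rbk$ nontrivial characters of degree below $q$. If $k\le\kappa(n-d)$, Lemma 6 gives an input $U$ with $\int L\chi\,d\nu_U=0$ for all of them. Hence

$$\int_GL\psi\,d\nu_U=\int_T\psi\qquad\text{for every }\psi\text{ of degree below }q. \tag{2}$$

Apply Lemma 7 to the set $Z$ of all $\theta_i(g)$ with $g\in\Omega_i\cap\operatorname{supp}\mu_U$. Since $|Z|\le bk\le q^r/2$, the integral in (2) is at least $1/2$. On the other hand, $L\psi$ vanishes on the support of $\mu_U$. The product and chain rules give $\|L\psi\|_s\le Cq^s$. Therefore

$$\delta\ge d_s(\nu_U,\mu_U)\ge\frac1{2Cq^s}\ge ck^{-s/r}.\qquad\square$$

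### 5.2 Polynomial backbones

*Proof of the lower bound in Theorem 2.* By Proposition 4, the moments of $\mu$ through degree $t$ are continuous. For $a\in\{1,\dots,d\}^r$, define $z_a\colon G\to\mathbb C^r$ by

$$z_a(g)_j=g_{2j-1,a_j}+i\,g_{2j,a_j}.$$

Then $z_a(\tau g)_j=\tau_jz_a(g)_j$. No row of $g$ vanishes, so for each $g$ some $z_a(g)$ has all its coordinates nonzero.

Let $p\ge0$ be an integer with

$$3rp\le t,\qquad 2d^r(2p+1)^r\le n-d, \tag{3}$$

and put $\mathbf p=(p,\dots,p)$. For $\gamma\in\{0,\dots,2p\}^r$, the moment

$$M_{a,\gamma}(U)=\int z_a^{\gamma}\,\overline{z_a}^{\,\mathbf p}\,d\mu_U$$

has degree at most $t$ and transforms by the character $\tau^{\gamma-\mathbf p}$. Lemma 6 gives $U$ with $M_{a,\gamma}(U)=0$ for all $a$ and all $\gamma\ne\mathbf p$. For some $a$ we also have $M_{a,\mathbf p}(U)>0$.

For this $a$, consider the matrix $(M_{a,\alpha+\beta}(U))$ indexed by $\alpha,\beta\in\{0,\dots,p\}^r$. It is a positive multiple of a permutation matrix. It is also a sum of matrices of rank at most one, one for each atom of $\mu_U$. Thus $k\ge(p+1)^r$.

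Take the largest $p$ satisfying (3). Since $p+1$ violates one of the two conditions,

$$k\ge\min\Big\{\Big(\frac t{3r}\Big)^r,\ \frac{n-d}{2(3d)^r}\Big\},$$

and $n-d\ge n/(d+1)$. If no $p$ satisfies (3), then $n$ is bounded in terms of $d$, and $k\ge1$ suffices. □

## 6 Averaging over boundedly many tori

Continuously choosing weighted frames takes linearly many atoms. Choosing them only up to rotations in a torus takes a bounded number.

**Theorem 8 (Weighted reduction to a torus).** *Let $H$ be a compact Lie group with maximal torus $T_H$. There is an integer $m(H)$ such that every compact metrizable free $H$-space $X$ has a continuous equivariant map*

$$X\to\mathcal P_{\le m(H)}(H/T_H).$$

The bound does not depend on the dimension of $X$. The next lemma is the source of this independence.

### 6.1 Folding a sphere

**Lemma 9.** *Let $V$ be an orthogonal representation of a compact Lie group $H$, with $\dim V\ge2$. Suppose its unit sphere $S$ contains an orbit $M$ of Euler characteristic one. Then every compact metrizable free $H$-space $X$ has a continuous equivariant map to $S$.*

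*Proof.* We first construct an equivariant map $\Phi\colon S\to S$ of degree zero. Since $S$ is connected and has Euler characteristic $0$ or $2$, the orbit has positive codimension. For small $\varepsilon>0$, each point at distance $\theta\in(0,\varepsilon]$ from $M$ is uniquely

$$y=\cos\theta\,x+\sin\theta\,v,$$

with $x\in M$ and $v$ a unit normal to $M$ in $S$. Choose a continuous $h\colon[0,\varepsilon]\to[\varepsilon,\pi]$ with $h=\pi$ on $[0,\varepsilon/2]$ and $h(\varepsilon)=\varepsilon$. Set

$$\Phi(y)=\cos h(\theta)\,x+\sin h(\theta)\,v$$

in this tube, with $\Phi(x)=-x$ on $M$ and $\Phi(y)=y$ outside the tube. This map is continuous and equivariant.

For $\theta>0$ we have $0\le h(\theta)-\theta<\pi$, so the fixed set of $-\Phi$ is exactly $M$. Near $M$, the map $-\Phi$ is the nearest-point retraction onto $M$. By commutativity of the fixed point index, its index equals that of the identity of $M$, which is one. With $\ell=\dim S$, the Lefschetz–Hopf theorem (Dold, 1972, Chapter VII) gives

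$$1=1+(-1)^\ell\deg(-\Phi)=1-\deg\Phi.$$

Thus $\deg\Phi=0$. By Hopf's theorem there is a homotopy $\Phi_t$ from $\Phi_0=\Phi$ to a constant map $\Phi_1\equiv v_0$. The homotopy need not be equivariant.

Define $E\colon V\times[0,\infty)\to V$ by

$$E(y,w)=(\|y\|+w)\,\Phi_{w/(\|y\|+w)}(y/\|y\|)\quad(y\ne0),\qquad E(0,w)=wv_0.$$

This map is continuous, $\|E(y,w)\|=\|y\|+w$, and $E(\cdot,0)$ is equivariant.

The space $X$ is a principal $H$-bundle (Bredon, 1972, Chapter II). Cover it by finitely many invariant open sets $\Omega_j$ with continuous equivariant maps $g_j\colon\Omega_j\to H$. Take an invariant partition of unity $w_j$ with $\operatorname{supp}w_j\subset\Omega_j$. Starting from $y_0=0$, define maps $y_j\colon X\to V$ by

$$y_j=\begin{cases}g_j\,E(g_j^{-1}y_{j-1},w_j)&\text{on }\Omega_j,\\ E(y_{j-1},0)&\text{outside }\operatorname{supp}w_j.\end{cases} \tag{4}$$

The two formulas agree on the overlap of these open sets because $E(\cdot,0)$ is equivariant. Each $y_j$ is therefore continuous and equivariant, and $\|y_j\|=w_1+\dots+w_j$. The last one takes values in $S$. □

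*Proof of Theorem 8.* We induct on the dimension of $H$ and then on its number of components. If the identity component $H_0$ is abelian, then $H/T_H$ is finite and its uniform measure gives the required map.

Otherwise the normalizer $N$ of $T_H$ in $H$ is a proper subgroup. Conjugacy of maximal tori gives $H/N=H_0/(N\cap H_0)$. This space has Euler characteristic one, because the Euler characteristic of its cover $H_0/T_H$ is the order of the Weyl group.

Every closed subgroup is the stabilizer of a vector in some orthogonal representation (Bredon, 1972, Chapter 0). Choose such a vector for $N$, and let $V$ be the orthogonal complement of the $H$-fixed subspace. The component of the vector in $V$ still has stabilizer $N$. The unit sphere $S$ of $V$ therefore satisfies the hypothesis of Lemma 9, and all its stabilizers are proper subgroups of $H$.

By the slice theorem, $S$ has a finite cover by invariant open sets $\Omega_i$ with continuous equivariant maps $\pi_i\colon\Omega_i\to H/H_i$, where each $H_i$ is a proper closed subgroup. Fix an invariant partition of unity $a_i$ with $\operatorname{supp}a_i\subset\Omega_i$. None of these choices involves $X$.

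Now take $u\colon X\to S$ from Lemma 9, and put

$$X_i=u^{-1}(\operatorname{supp}a_i),\qquad Y_i=\{x\in X_i:\pi_i(u(x))=eH_i\}.$$

Then $Y_i$ is a compact free $H_i$-space and $X_i=HY_i$. Induction gives an $H_i$-equivariant map from $Y_i$ to $\mathcal P_{\le m(H_i)}(H_i/T_{H_i})$. Since $T_{H_i}$ is conjugate into $T_H$, there is an $H_i$-equivariant map $H_i/T_{H_i}\to H/T_H$. Pushing forward gives $\lambda^i\colon Y_i\to\mathcal P_{\le m(H_i)}(H/T_H)$.

Extend $\lambda^i$ to $X_i$ by $\lambda^i_{hy}=h_*\lambda^i_y$. This is well defined because $hy=h'y'$ forces $h^{-1}h'\in H_i$. It is continuous because $H\times Y_i\to X_i$ is a quotient map. Finally,

$$\lambda_x=\sum_ia_i(u(x))\,\lambda^i_x$$

is continuous and equivariant, with at most $m(H)=\sum_im(H_i)$ atoms. □

### 6.2 Discretizing the tori

*Proof of the upper bounds in Theorems 1 and 2.* Apply Theorem 8 to the action of $G$ on $\mathrm{St}_{d,n}$, and write $m=m(G)$. Replace each atom $gT$ by the uniform measure on that coset. Averaging a continuous function on $G$ over cosets gives a continuous function on $G/T$, so we obtain a continuous equivariant family $\nu_U\in\mathcal P(G)$.

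Let $T_q\subset T$ be the grid of $q^r$ elements whose angles are multiples of $2\pi/q$. Averaging over $T_q$ integrates trigonometric polynomials of degree below $q$ exactly. If $\|\varphi\|_s\le1$, Jackson's theorem (Timan, 1963) approximates $\tau\mapsto\varphi(g\tau)$ uniformly within $Cq^{-s}$ by such a polynomial. Replacing each coset $gT$ by $gT_q$ therefore moves $\nu_U$ by at most $2Cq^{-s}$ in $d_s$ and leaves at most $mq^r$ atoms.

For $k\ge m$, take $q=\lfloor(k/m)^{1/r}\rfloor$ and apply Lemma 5. For $k<m$, the trivial bound $J_s\le2$ suffices. This proves Theorem 1.

For Theorem 2, take $q=t+1$, make the replacement at one point of each orbit, and extend equivariantly. A polynomial of degree at most $t$ restricts on every coset to a trigonometric polynomial of degree below $q$. The resulting rule thus has the same moments as $\nu$ through degree $t$, and these are continuous. Whitening and Proposition 4 give $k(t,n)\le m(t+1)^r$. The continuous rule of Frick and Kenschaft gives $k(t,n)\le d(n-d)+1$. □

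## 7 Explicit bounds in two and three dimensions

This section proves Theorem 3, apart from the bound $\liminf J_W\ge\pi/k$, which is proved in Appendix A.2.

**Lower bounds.** We repeat the argument of Section 5.1 with a specific lift $L$. For $\mathrm{SO}(2)$, let $L$ be the identity, $b=1$ and $N=n-1$.

For $\mathrm{SO}(3)$, let $b=2$ and $N=n-2$. Represent a rotation by a unit quaternion $\pm(\alpha,\beta)\in\mathbb C^2$, so that left multiplication by $e^{i\theta}\in T$ multiplies both coordinates by $e^{i\theta/2}$. Write

$$\alpha=\cos(\eta/2)e^{i\xi_1/2},\qquad\beta=\sin(\eta/2)e^{i\xi_2/2},$$

and set

$$L\psi=\cos^2(\eta/2)\,\psi(\xi_1)+\sin^2(\eta/2)\,\psi(\xi_2).$$

This is a well-defined continuous function on $\mathrm{SO}(3)$. As before, $L1=1$ and $L\chi$ transforms by $\chi$. The metric is $d\eta^2+\cos^2(\eta/2)\,d\xi_1^2+\sin^2(\eta/2)\,d\xi_2^2$. For $\psi$ from Lemma 7,

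$$\|\nabla L\psi\|^2=\tfrac14\sin^2\eta\,\big(\psi(\xi_1)-\psi(\xi_2)\big)^2+\cos^2(\eta/2)\,\psi'(\xi_1)^2+\sin^2(\eta/2)\,\psi'(\xi_2)^2\le\frac{1+(q-1)^2}4\le\frac{q^2}4.$$

This holds away from the two circles $\alpha\beta=0$, which have codimension two. For both groups, $L\psi$ is therefore $(q/2)$-Lipschitz.

Let $bk<q\le N$. The planar case of Lemma 6 gives an input $U$ with $\int L\chi\,d\nu_U=0$ for the characters $\tau,\dots,\tau^{q-1}$. For $\mathrm{SO}(3)$, we apply it to the $T$-invariant set of block matrices $\operatorname{diag}(U',1)$ with $U'\in\mathrm{St}_{2,n-1}$. Negative frequencies follow by conjugation, so (2) holds. The atoms of $\mu_U$ determine at most $bk$ angles, and Lemmas 5 and 7 give

$$J_W(k,n)\ge\frac{2(q-bk)}{q^2}. \tag{5}$$

With $q=\min\{N,2bk\}$, the right side is at least $\frac12\big(\frac1{bk}-\frac1N\big)$.

For 24 centered particles and eight frames, take $n=23$, $k=8$ and $q=21$. Every rule then has a Wasserstein jump of at least $10/441>0.022$ radians. This applies to the top-eight rule of Frick and Kenschaft after multiplying each $\mathrm O(3)$ frame by its determinant. It is a worst case over test functions, and a particular trained backbone may jump less.

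**Planar upper bounds.** Haar measure on the circle is within $\pi/(2k)$ of a regular $k$-gon, so Lemma 5 gives $J_W\le\pi/k$.

For the other bound, start from a continuous rule with at most $n-1$ atoms (Frick and Kenschaft, 2026, Corollary 4). Suppose a measure has $j\ge2$ atoms, with weights $w_i$ and arcs of length $\ell_i$ to the next atom. Cauchy–Schwarz gives $\sum_i\sqrt{w_i\ell_i}\le\sqrt{2\pi}$. Some atom can therefore be merged with the next at cost at most $2\pi/j^2$. Reducing to $k$ atoms costs at most

$$\sum_{j=k+1}^{n-1}\frac{2\pi}{j^2}\le2\pi\Big(\frac1k-\frac1{n-1}\Big),$$

and Lemma 5 completes the bound.

**Principal axes that never fully degenerate.** Let $V$ be the traceless symmetric $3\times3$ matrices, with $\mathrm{SO}(3)$ acting by conjugation. The orbit of $\operatorname{diag}(1,1,-2)/\sqrt6$ is $\mathbb{RP}^2$, which has Euler characteristic one. Lemma 9 gives a continuous equivariant map $Q\colon\mathrm{St}_{3,n}\to V\setminus\{0\}$.

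Write $Q=g\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)g^\top$ with $g\in\mathrm{SO}(3)$ and $\lambda_1\ge\lambda_2\ge\lambda_3$. The gaps $\gamma_1=\lambda_1-\lambda_2$ and $\gamma_3=\lambda_2-\lambda_3$ are not both zero. Let $i\in\{1,3\}$ index the larger gap, and put $w=|\gamma_1-\gamma_3|/(\gamma_1+\gamma_3)$.

Let $K$ be the four diagonal matrices in $\mathrm{SO}(3)$. Let $O_i$ be the stabilizer of the $i$th coordinate line, which consists of two circles of length $2\pi$. Define

$$\nu_U=(1-w)\operatorname{Unif}(gK)+w\operatorname{Unif}(gO_i).$$

Where $w<1$, all eigenvalues are simple, so $gK$ is well defined and continuous. Where $w>0$, the index $i$ is locally constant and $\lambda_i$ is simple, so the same holds for $gO_i$. Thus $\nu$ is continuous and equivariant.

If $4$ divides $k$, then $O_i$ has a dihedral subgroup $D_i$ of order $k$ containing $K$, with $k/2$ equally spaced points on each circle. Replacing $gO_i$ by $gD_i$ costs at most $\pi/k$ and leaves a measure supported on $gD_i$. Lemma 5 gives $J_W\le2\pi/k$.

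## 8 Conclusions and open questions

In fixed dimension, and for $k$ up to a small multiple of $n$, the best $k$-frame rule has jumps of order $k^{-s/\lfloor d/2\rfloor}$ against $C^s$ test functions. For polynomial backbones of degree at most $t$, exact continuity takes order $\min\{n,t^{\lfloor d/2\rfloor}\}$ frames.

Our upper bounds do not control slopes. Recursion (4) folds the sphere once per chart, so its Lipschitz constant may grow exponentially with $n$. We have not determined whether polynomial growth is compatible with the same rates. We also leave open the behavior of $J_s$ near the continuity threshold for $d\ge3$, and the sharp constant for $\mathrm{SO}(3)$ between $\pi$ and $2\pi$.

## A Remaining proofs

### A.1 From rules to predictions

*Proof of Proposition 4.* For $f\in\mathcal F_s$, put $\varphi_A(g)=f(g^\top A)$. Then

$$\Big|F(B)-\int\varphi_A\,d\mu_B\Big|\le\|B-A\|_F.$$

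Hence $\operatorname{osc}_AF$ equals the oscillation at $A$ of $B\mapsto\int\varphi_A\,d\mu_B$. If $\|A\|_{\mathrm{op}}\le1$, the linear map $g\mapsto g^\top A$ has norm at most one, so $\|\varphi_A\|_s\le C$. This proves (1).

For (2), choose $U$, a number $\delta'>\delta$, and sequences $U_j,U_j'\to U$ with $d_s(\mu_{U_j},\mu_{U_j'})>\delta'$. Pass to subsequences along which both measures converge. Some $\varphi$ with $\|\varphi\|_s\le1$ separates the limits by more than $\delta$. Using a tubular neighborhood of $G$ and a fixed cutoff, extend $\varphi$ to $\widetilde\varphi$ on $\mathbb R^{d\times d}$, with derivatives through order $s$ bounded by $C$. The backbone $f(B)=\widetilde\varphi(UB^\top)/C$ lies in $\mathcal F_s$ and has $\varphi_U=\varphi/C$. Thus $\operatorname{osc}_UF\ge\delta/C$.

For (3), a polynomial backbone makes $F(A)$ a combination of moments of $\mu_A$ with coefficients polynomial in $A$. Continuous moments therefore give continuous predictions. Conversely, given $\varphi$ and $A_0$, take $f(B)=\varphi\big((A_0A_0^\top)^{-1}A_0B^\top\big)$. As $A\to A_0$, the function $f(g^\top A)$ tends uniformly in $g$ to $f(g^\top A_0)=\varphi(g)$. Continuity of $F$ at $A_0$ then gives continuity of the moment there. □

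### A.2 The limit of many particles

Let $G$ be $\mathrm{SO}(2)$ or $\mathrm{SO}(3)$.

**Lemma 10.** *If $\lambda\in\mathcal P_{\le k}(G)$ and $R$ is a rotation by an angle $0\le\theta\le\pi/k$, then $W_1(R_*\lambda,\lambda)=\theta$.*

*Proof.* Let $g_i$ be the atoms of $\lambda$. Moving each $Rg_i$ back to $g_i$ costs $\theta$. In any transport plan, the masses sent from $Rg_i$ to $g_j$ form a circulation on at most $k$ vertices. It is a nonnegative combination of directed cycles of length $\ell\le k$. Along such a cycle, left invariance and the triangle inequality give

$$\sum_{j=1}^{\ell}\operatorname{dist}(Rg_{i_j},g_{i_{j+1}})\ge\operatorname{dist}(R^\ell g_{i_1},g_{i_1})=\ell\theta,$$

where the equality uses $\ell\theta\le\pi$. Every plan therefore costs at least $\theta$. □

*Proof that $\liminf_{n\to\infty}J_W(k,n)\ge\pi/k$.* Fix $0<\varepsilon<\pi/k$. Choose a rotation $R$ of prime order $p$ with angle $\theta\in(\pi/k-\varepsilon,\pi/k]$. Choose an $\varepsilon$-net $\lambda_1,\dots,\lambda_b$ in the compact space $\mathcal P_{\le k}(G)$. Neither $p$ nor $b$ depends on $n$.

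Given a $k$-frame rule $\mu$, let $C_j$ be the closure of $\{U\in\mathrm{St}_{d,n}:W_1(\mu_U,\lambda_j)\le\varepsilon\}$. These sets cover $\mathrm{St}_{d,n}$. Let $h(U)\in\mathbb R^b$ list the distances from $U$ to them, with the value one for an empty set.

Suppose $n-d\ge b(p-1)$. Then $h$ is constant on some orbit of $\langle R\rangle$. Otherwise, subtracting the mean from $(h(R^iU))_{i=0}^{p-1}$ and normalizing would give a $\mathbb Z/p$-equivariant map from an $(n-d-1)$-connected space to a free sphere of dimension $b(p-1)-1$. Dold (1983) excludes equivariant maps from an $\ell$-connected space to a free complex of dimension at most $\ell$.

Hence $U$ and $RU$ lie in the same $C_j$ for some $U$ and $j$. Every neighborhood of $U$ contains an input whose measure is within $\varepsilon$ of $\lambda_j$. By equivariance, it also contains one whose measure is within $\varepsilon$ of $(R^{-1})_*\lambda_j$. By Lemma 10, the jump is at least $\theta-2\varepsilon>\pi/k-3\varepsilon$. Since $\varepsilon$ was arbitrary, the bound follows. □
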